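# Measuring the Maximum Causal Set Effect Costs No More Than Detecting It

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Causal Set Effect (MCSE) summarizes the influence of many causes by comparing the best and the worst sets of treatments of a given probability. Its original estimator first learns these sets. This article shows that the MCSE can be measured long before they can be learned. For $d$ randomized causes with interactions of any fixed order $k$, a sample of order $d^{k/2}/\varepsilon^2$ is necessary and sufficient for accuracy $\varepsilon$ once $d$ is large. The same sample is needed merely to detect an effect of size $\varepsilon$, and it suffices to recover the entire distribution of treatment effects. Every estimator that selects sets and then evaluates them needs order $d^k/\varepsilon^2$ observations. For additive models with sub-Gaussian causes, and for pairwise interactions of binary causes, we also give a closed form estimator that attains the minimax rate in finite samples.

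## 1 Introduction

A researcher who randomizes many attributes of a candidate, a message or a policy often wants to know how much they matter together. Markovich [2021] proposed the MCSE for this purpose. His estimator weights candidate sets on one part of the sample and evaluates them on the other. It is conservative in finite samples, and it is consistent if the weights converge to the optimal sets.

That condition is demanding when the causes are numerous and interact. A model with $d$ causes and interactions up to order $k$ has $D\asymp d^k$ coefficients. If the effect is spread over all of them, no useful set can be found from far fewer than $D$ observations. The variance of the effects is known to be estimable from about $\sqrt D$ observations. It does not determine the MCSE, however, because interactions can make the distribution of effects far from normal.

We prove that the whole distribution can be recovered at the smaller sample size, with the optimal dependence on accuracy.

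| Task, at accuracy $\varepsilon$ | Order of the sample size | Result |
|---|---|---|
| Detect an effect | at least $\sqrt D/\varepsilon^2$ | Proposition 1 |
| Estimate the MCSE by selecting sets | at least $D/\varepsilon^2$ | Proposition 2 |
| Estimate the MCSE | $\sqrt D/\varepsilon^2$ suffices | Theorems 4 and 5 |

The reason is a count of degrees. A polynomial in Gaussian causes departs from normality only through products of polynomials of lower degree. In a product of total degree $k$, one factor has degree at most $k/2$. That factor has only about $\sqrt D$ coefficients and can be learned. Conditional on the learned factors, the effect is nearly normal, so two conditional moments describe it.

### 1.1 Related Work

The closest results concern the optimal value of a linear contextual bandit. Kong et al. [2020] estimate it from about $\sqrt D/\varepsilon^2$ observations when the features are Gaussian, in which case the effects are exactly normal. Lee et al. [2023] obtain the factor $\sqrt D$ for sub-Gaussian features by estimating moments, with a general bound that is exponential in $1/\varepsilon$. With two actions, their problem reduces to estimating a mean and a mean absolute effect. Theorem 5 estimates the latter with the optimal factor $\varepsilon^{-2}$.

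Interaction features fall outside both results. For $k\ge3$ the moment approach meets a further obstacle: even the cube of a normal variable has a law that is not determined by its moments [Berg, 1988]. We know of no earlier estimator that reaches the $\sqrt D$ scale in this case, even at constant accuracy.

Ingster et al. [2010], Verzelen and Gassiat [2018] and Kong and Valiant [2018] study detection and explained variance. Our lower bounds adapt standard arguments from that literature. Without structure across treatments, functionals like the MCSE allow only a logarithmic gain over learning [Lepski et al., 1999, Cai and Low, 2011, Koch et al., 2026].

Our main proof borrows several ideas. The link between normality and the absence of factors is due to Nualart and Peccati [2005]. De and Servedio [2014], Kane [2017] and Herry et al. [2024] decompose a *given* polynomial into well behaved pieces. The limit construction in Appendix B.3 is a version of these decompositions, modeled on Erman et al. [2019]. Learning tensor factors by unfolding at the $d^{k/2}$ scale appears in Montanari and Sun [2018]. Our contribution is to show that the learnable part of the decomposition, together with two conditional moments, determines the law with an error proportional to the detection threshold.

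## 2 Framework

### 2.1 The Estimand

We observe $n$ independent copies $(T_i,Y_i)$ of $(T,Y)$. The vector of causes $T$ is randomized according to a known design, so $\mu(t)=\mathbb E(Y\mid T=t)$ is the mean potential outcome under $t$. We write $\|\cdot\|_r$ for the $L^r$ norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product.

For $q\in(0,1/2]$, let $\mathcal C_q$ contain the contrasts $(w'-w'')/q$, where $w'$ and $w''$ map treatments to $[0,1]$ and have mean $q$. Then

$$\mathrm{MCSE}_q=\max_{w\in\mathcal C_q}\langle w,\mu\rangle .$$

Indicators $w',w''$ give a comparison of two sets. Fractional values allow a treatment on the boundary of a set to be split.

The MCSE is the mean of the top $q$ fraction of the law of $\mu(T)$ minus the mean of its bottom $q$ fraction. Let $W$ be the Wasserstein distance, which is the $L^1$ distance between quantile functions. Applied to random variables, $W$ refers to their laws. For any two laws,

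$$q\,|\mathrm{MCSE}_q(\nu)-\mathrm{MCSE}_q(\nu')|\le W(\nu,\nu').\tag{1}$$

### 2.2 Assumptions

**Assumption 1.** $\mathbb E Y^4\le1$.

This fixes the scale of the outcome. The law of $Y-\mu(T)$ is otherwise unknown and may depend on $T$.

The model is a $D$-dimensional space $\mathcal F$ of functions of $T$. We write $f$ for the projection of $\mu$ on $\mathcal F$, and consider two kinds of model.

**Assumption 2** (Interactions of order $k$). $T$ is uniform on $\{-1,1\}^d$ or standard Gaussian in $\mathbb R^d$, and $\mathcal F$ consists of the polynomials of degree at most $k$, where $1\le k\le d$.

Gaussian causes with a known nonsingular covariance reduce to this case by a linear change of variables.

**Assumption 3** (Light tails). Let $\Phi$ be an orthonormal basis of $\mathcal F$, let $K(t,t')=\Phi(t)\cdot\Phi(t')$, and let $T'$ be an independent copy of $T$. For every $p\in\mathcal F$ with $\|p\|\le1$,

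$$\|p\|_8\le B,\qquad \mathbb E e^{p(T)^2/(B\sqrt D)}\le2,\qquad \mathbb E e^{|K(T,T')|/(B\sqrt D)}\le2 .$$

Assumption 3 covers every sub-Gaussian feature vector, however its coordinates depend on each other. It also covers uniform binary causes with $k\le2$. Both claims are checked in Appendix B.5.

Positive constants $c,C,C_0,\dots$ depend only on $k$ under Assumption 2, and only on $B$ under Assumption 3.

## 3 The Limits of Detection and Selection

In this section Assumption 2 or 3 holds with $D\ge2$. Worst cases are taken over distributions that satisfy Assumption 1 and have $\mu\in\mathcal F$.

**Proposition 1.** *Let $\Delta=c\min\{1,D^{1/4}/\sqrt n\}$ for a sufficiently small $c$. For every test of $\mu=0$ against $\mathrm{MCSE}_q\ge\Delta$, the two worst case error probabilities sum to at least $1/2$. Every estimator of $\mathrm{MCSE}_q$ has worst case mean absolute error at least $\Delta/8$.*

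Call an estimator *selection based* if there is a data dependent contrast $\hat w\in\mathcal C_q$ such that the estimator's expectation is always at most $\mathbb E\langle\hat w,\mu\rangle$. This property is what makes the estimator of Markovich [2021] conservative. Cross-fitting preserves it, because $\mathcal C_q$ is convex.

**Proposition 2.** *Every selection based estimator has worst case downward bias at least $c_q\min\{1,\sqrt{D/n}\}$, where $c_q>0$ may also depend on $q$.*

## 4 Estimation

### 4.1 What Determines the Distribution of Effects

We begin with Gaussian causes. Let $H_j$ be the space of polynomials of degree at most $j$ that are orthogonal to all polynomials of lower degree. For $u\in H_a$ and $h\in H_b$, the *Wick product* $u\diamond h$ is the projection of $uh$ on $H_{a+b}$. It extends bilinearly to all polynomials. Let $F_{a,b}(f)$ be the matrix of the form $(u,h)\mapsto\langle f,u\diamond h\rangle$ in orthonormal bases of $H_a$ and $H_b$. Its leading left singular vectors are the factors of $f$ of degree $a$.

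We say that subspaces $U_a\subset H_a$, for $1\le a\le k/2$, *capture $f$ at level $\lambda$* if

$$|\langle f,u\diamond h\rangle|\le\lambda\|u\|\|h\|$$

whenever $1\le a\le b$, $a+b\le k$, $h\in H_b$, and $u\in H_a$ is orthogonal to $U_a$.

From $U=(U_a)$ and a tolerance $\delta$ we build a list of polynomials. It starts with orthonormal bases of the $U_a$. For each listed $w\in H_j$ and each $0<a<j$, take a singular value decomposition of $F_{a,j-a}(w)$ and add the left singular vectors whose singular values are at least $\delta$. Degrees decrease, so the process ends. Let $\Pi_\delta(U)$ be the set of ordinary products of at most $2k$ listed polynomials, including the constant $1$.

**Proposition 3.** *For all $m,L,\lambda>0$ there is a $\delta_0=\delta_0(k,m,L,\lambda)>0$ with the following property in every dimension. Let $f$ and $g$ be Gaussian polynomials of degree at most $k$ with $\|f\|^2,\|g\|^2\le L$. Let subspaces $U_a$ of dimension at most $m$ capture both at level $\lambda$. Suppose that, for some $\delta\le\delta_0$,*

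$$|\langle f-g,p\rangle|\le2\delta\quad\text{and}\quad|\mathrm{Cov}(f^2-g^2,p)|\le2\delta\qquad\text{for all }p\in\Pi_\delta(U).$$

*Then*

$$W(f,g)\le C\lambda+\big|\|f\|^2-\|g\|^2\big|^{1/2}.$$

The number of conditions on $f-g$ and $f^2-g^2$ is bounded independently of $d$. The polynomials $f$ and $g$ themselves may be nearly orthogonal.

### 4.2 An Optimal Estimator for Interactions of Any Order

Proposition 3 suggests the following procedure.

1. On one part of the sample, learn low dimensional subspaces $U_a$ that capture $f$.
2. On another part, estimate $\|f\|^2$, and estimate $\langle f,p\rangle$ and $\mathrm{Cov}(f^2,p)$ for $p\in\Pi_\delta(U)$.
3. Find any polynomial $g$ that is captured by $U$ and agrees with these estimates. Report its law $\hat\nu$.

For binary causes, we first identify a bounded number of influential causes. We then apply the procedure at each setting of those causes and mix the resulting laws. Appendix B.4 specifies every step.

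**Theorem 4.** *Suppose Assumption 2 holds. For every $\varepsilon\in(0,1]$ there is a $d_0(k,\varepsilon)$ such that, if $d\ge d_0$ and $n\ge d^{k/2}/\varepsilon^2$, the estimator $\hat\nu$ satisfies*

$$\mathbb E\,W\big(\hat\nu,f(T)\big)\le C\varepsilon$$

*under every distribution obeying Assumption 1. The constant $C$ depends only on $k$. Consequently,*

$$\mathbb E\sup_{0<q\le1/2}q\,\big|\mathrm{MCSE}_q(\hat\nu)-\mathrm{MCSE}_q\big|\le C\varepsilon+\|\mu-f\|_1 .$$

When the model is correct and $q$ is fixed, this matches Proposition 1 in both $d$ and $\varepsilon$, with no logarithmic factor. At these sample sizes every selection based estimator has worst case bias of constant order. Subtracting $C\varepsilon/q$ makes our estimator conservative without changing its rate.

### 4.3 A Closed Form Estimator in Finite Samples

Under light tails the factors need not be learned. Define

$$\hat\varphi(\omega)=\mathbb E_T\prod_{i=1}^n\Big(1+\frac{\mathrm i\,\omega\,Y_iK(T_i,T)}{n}\Big),$$

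where $\mathbb E_T$ integrates over the known design with the data held fixed. This estimates the characteristic function of $f(T)$.

Let $Z$ have density proportional to $(\sin(z/4)/z)^4$. It has finite variance, and its characteristic function $\chi$ vanishes outside $[-1,1]$. For a sufficiently large $C_0$, put $\beta=C_0D^{1/4}/\sqrt n$ and

$$\hat A(y)=\frac2\pi\int_0^\infty\frac{1-\chi(\beta\omega)\,\mathrm{Re}\{e^{-\mathrm i\omega y}\hat\varphi(\omega)\}}{\omega^2}\,d\omega ,$$

$$\widehat{\mathrm{MCSE}}_q=\frac1{2q}\Big(\inf_y\{\hat A(y)-(1-2q)y\}+\inf_y\{\hat A(y)+(1-2q)y\}\Big).$$

The use of a Fourier expansion of the absolute value follows Lepski et al. [1999].

**Theorem 5.** *Under Assumptions 1 and 3, for all $n$ and $D$,*

$$\mathbb E\sup_y\big|\hat A(y)-\mathbb E_T|f(T)-y|\big|\le\frac{CD^{1/4}}{\sqrt n},$$

*and*

$$\mathbb E\sup_{0<q\le1/2}q\,\big|\widehat{\mathrm{MCSE}}_q-\mathrm{MCSE}_q\big|\le\frac{CD^{1/4}}{\sqrt n}+\|\mu-f\|_1 .$$

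With Proposition 1, and the estimator $0$ when $n<\sqrt D$, this shows that the minimax error for fixed $q$ is of order $\min\{1,D^{1/4}/\sqrt n\}$ in every such model.

## 5 Conclusion

In the models studied here, an experiment large enough to detect the joint effect of many causes is, up to a constant factor, large enough to measure it. Naming the treatments responsible requires a further factor of $\sqrt D$.

The results have limits. The threshold $d_0$ in Theorem 4 comes from a compactness argument and is not explicit, so that theorem does not cover every way in which $\varepsilon$ might shrink with $d$. We do not claim that either estimator can be computed efficiently. The design must be known, and we have not optimized the dependence on $k$ or $q$.

## A Standard Tools

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. A *flattening* of a tensor is the matrix obtained by dividing its indices into rows and columns.

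**(F1) Product formula** [Nourdin and Peccati, 2012, Chapter 2]. For a $j$-tensor $A$, let $I_j(A)$ be the element of $H_j$ with leading part $\sum A_{i_1\dots i_j}x_{i_1}\cdots x_{i_j}$. Then $\|I_j(A)\|^2\le j!|A|^2$, with equality for symmetric $A$. For symmetric tensors,

$$I_j(A)I_l(A')=\sum_{t=0}^{\min(j,l)}t!\binom jt\binom ltI_{j+l-2t}(A\otimes_tA').$$

The contraction $A\otimes_tA'$ sums over $t$ shared indices, so it is a matrix product of two flattenings.

The term $t=0$ is the Wick product, which is associative and commutative. Thus $F_{a,b}(I_{a+b}(A))$ is a constant multiple of a flattening of $A$, restricted to symmetric tensors. In bounded degree it follows that $\|u\diamond h\|\le C\|u\|\|h\|$ and $|F_{a,b}(f)|\le C\|f\|$.

For $u=I_j(A)$, put $\partial_u=\sum A_{i_1\dots i_j}\partial_{i_1}\cdots\partial_{i_j}$. This is the adjoint of $h\mapsto u\diamond h$, and $\partial_uI_l(A')$ is the term $t=j$ above. Each $\partial_i$ obeys the Leibniz rule for $\diamond$.

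**(F2) Hypercontractivity** [O'Donnell, 2014, Chapters 9 and 11]. A polynomial of degree $l$ in independent uniform signs and standard Gaussians satisfies $\|p\|_r\le(r-1)^{l/2}\|p\|$ for $r\ge2$.

**(F3) Small values** [Carbery and Wright, 2001]. A nonzero Gaussian polynomial of degree at most $l$ satisfies $\mathbb P(|p|\le t\,\mathbb E|p|)\le Cl\,t^{1/l}$, with $C$ absolute.

**(F4) Normal approximation** [Nourdin and Peccati, 2012, Theorem 5.1.3]. If $p=\sum_{j=1}^kI_j(A_j)$, with symmetric $A_j$, has variance $s^2>0$, then

$$W\big(p,\mathcal N(0,s^2)\big)\le\frac1s\,\mathbb E\Big|s^2-\sum_j\frac{\nabla p\cdot\nabla I_j(A_j)}j\Big|\le\frac Cs\sum_{1\le t\le j\le l\le k,\ t<l}|A_l\otimes_tA_j| .$$

The second inequality follows from (F1), whose constant terms cancel $s^2$.

**(F5) Median of means** [Lugosi and Mendelson, 2019]. Let $t\ge1$. From $n\ge Ct$ independent copies of a variable with variance at most $v$, the median of $\lceil8t\rceil$ block means estimates the mean within $C\sqrt{vt/n}$ with probability at least $1-e^{-t}$.

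## B Proofs

### B.1 Proof for Proposition 1

*Proof.* Either assumption gives $\|p\|_4\le C_1\|p\|$ on $\mathcal F$. Hence, for $p\in\mathcal F$ with mean zero, Hölder's inequality gives

$$\mathrm{MCSE}_q(p)\ge\mathrm{MCSE}_{1/2}(p)=2\min_y\mathbb E|p-y|\ge\|p\|_1\ge\|p\|/C_1^2.\tag{2}$$

The mean zero functions in $\mathcal F$ form a space of dimension $D'\ge D/2$. Let $\Psi$ be an orthonormal basis of it. Draw $\theta\sim\mathcal N(0,r^2I/D')$ and set $\mu=\theta\cdot\Psi$. Let $Y$ be $\mu(T)$ plus independent $\mathcal N(0,1/4)$ noise. Assumption 1 holds whenever $|\theta|\le1/(3C_1)$. By the Markov and Chernoff bounds, $r/100\le|\theta|\le10r$ with probability at least $0.97$.

Under the null, let $Y$ given $T$ be centered normal with variance $1/4+r^2|\Psi(T)|^2/D'$. Then $\mathbb EY^4\le3(1/4+r^2C_1^2)^2\le1$ for small $r$.

Given the treatments, the outcome vector is centered Gaussian both under the null and under the mixture. Its covariances $\Sigma_0,\Sigma_1\succeq I/4$ have the same diagonal. Their difference $E$ has off-diagonal entries $r^2\Psi(T_i)\cdot\Psi(T_j)/D'$. The symmetrized Kullback–Leibler divergence is

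$$\tfrac12\,\mathbb E\,\mathrm{tr}(\Sigma_0^{-1}E\,\Sigma_1^{-1}E)\le8\,\mathbb E|E|^2\le8n^2r^4/D'.$$

Take $r^2=c\min\{1,\sqrt{D'}/n\}$ with $c$ small. By Pinsker's inequality the total variation distance is at most $0.1$. Together with (2), this proves the claim about tests. Thresholding an estimator at $\Delta/2$ and applying Markov's inequality proves the claim about estimators. $\square$

### B.2 Proof for Proposition 2

*Proof.* Use the same prior. The posterior covariance of $\theta$ is

$$\Big(\frac{D'}{r^2}I+4\sum_i\Psi(T_i)\Psi(T_i)^\top\Big)^{-1}\succeq\frac{r^2}{D'}I-\frac{4r^4}{D'^2}\sum_i\Psi(T_i)\Psi(T_i)^\top .$$

Taking expected traces shows that the posterior mean has expected squared norm at most $4r^4n/D'$. Every $w\in\mathcal C_q$ has $\|w\|^2\le2/q$. Also $\mathbb E|\theta|\ge r/\sqrt3$, since $\mathbb E|\theta|^4\le3r^4$. By (2), the regret $R=\mathrm{MCSE}_q-\langle\hat w,\mu\rangle$ therefore satisfies

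$$\mathbb ER\ge cr-2r^2\sqrt{2n/(qD')}.$$

Since $0\le R\le2\sqrt{2/q}\,|\theta|$, the event $|\theta|>1/(3C_1)$ contributes at most $6C_1\sqrt{2/q}\,r^2$ to $\mathbb ER$. Take $r^2$ to be a sufficiently small multiple of $q\min\{1,D'/n\}$. Then some distribution obeying Assumption 1 has expected regret at least $cr/2$. $\square$

### B.3 Proof for Proposition 3

We first prove a conditional normal approximation. Its error is linear in $\lambda$, however small the conditional variance may be. This is the source of the sharp dependence on $\varepsilon$.

**Lemma 6.** *Let $f(\xi,\eta)$ be a polynomial of degree at most $k$ in independent standard Gaussian vectors. Suppose*

$$|\langle f,u\diamond h\rangle|\le\lambda\|u\|\|h\|\tag{3}$$

*for all polynomials $u,h$ with $\mathbb E(u\mid\xi)=\mathbb E(h\mid\xi)=0$. Let $f_0=\mathbb E(f\mid\xi)$, let $s_f^2=\mathrm{Var}(f\mid\xi)$, and let $G$ be an independent standard normal variable. Then $W(f,f_0+s_fG)\le C\lambda$.*

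*Proof.* Expand in $\eta$ as $f=f_0+\sum_{j=1}^kI_j(A_j(\xi))$, where the $A_j$ are symmetric tensors with polynomial entries. We have $s_f\ge|A_j|$ for each $j$. Applying (F4) conditionally on $\xi$, it suffices to prove

$$\mathbb E\frac{|MV|}{|V|}\le C\lambda.\tag{4}$$

Here $M(\xi)$ is a flattening of $A_l(\xi)$ with $t$ column indices, where $0<t<l$, and $V(\xi)$ is a flattening of $A_j(\xi)$ with $t$ row indices. Terms with $V\equiv0$ vanish, and otherwise $V\ne0$ almost surely. For a matrix polynomial write $\|V\|^2=\mathbb E|V|^2$.

We claim that every matrix polynomial $P(\xi)$ of compatible size, with degree bounded in terms of $k$, satisfies

$$\|MP\|\le C\lambda\|P\|,\tag{5}$$

and that the same holds with $M^\top$ in place of $M$.

Expand $M=\sum_eI_e(M_e)$ in $\xi$. The tensor $M_e$ has $e$ indices for $\xi$ and $l$ for $\eta$, and is symmetric within each group. Consider a flattening of $M_e$ with at least one $\eta$ index on each side. Its operator norm is attained on tensors that are symmetric within each group. These tensors define polynomials $u,h$ with zero conditional mean, so (3) bounds the operator norm by $C\lambda$.

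Now expand $P$ in $\xi$ and apply (F1) to $MP$. Each term contracts a coefficient tensor of $P$ with $M_e$ over $t$ of the $\eta$ indices and some of the $\xi$ indices. It thus applies one of the flattenings just bounded. The number of terms is bounded, which proves (5). The argument for $M^\top$ is identical, because $0<l-t<l$.

Let $\ell=2k$. Iterating (5) gives $\|(M^\top M)^\ell V\|\le(C\lambda)^{2\ell}\|V\|$. For each $\xi$, Jensen's inequality in an eigenbasis of $M^\top M$ gives

$$\frac{|MV|}{|V|}\le\left(\frac{|(M^\top M)^\ell V|}{|V|}\right)^{1/(2\ell)}.$$

Applying (F3) to $|V|^2$ gives $\mathbb P(|V|\le x\|V\|)\le Cx^{1/k}$. Hence $\mathbb E|V|^{-1/\ell}\le C\|V\|^{-1/\ell}$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb E\frac{|MV|}{|V|}\le\|(M^\top M)^\ell V\|^{1/(2\ell)}\big(\mathbb E|V|^{-1/\ell}\big)^{1/2}\le C\lambda .$$

This is (4). $\square$

The lemma also holds for $L^2$ series of degree at most $k$ in infinitely many Gaussian variables. Indeed, conditioning $f$ on finitely many variables preserves (3), and $f_0$ and $s_f$ depend continuously on $f$ in $L^2$.

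*Proof of Proposition 3.* Let $C_1$ be the constant in Lemma 6 and take $C=2kC_1+1$. Suppose the claim fails for some $m,L,\lambda$. Then there is a sequence of counterexamples $(f,g,U,\delta)$, in arbitrary dimensions, with $\delta\to0$. Fix a nonprincipal ultrafilter on the indices of this sequence, and take all limits along it.

**Step 1: The limit space.** Let $\mathbf H_j$ be the Hilbert space ultraproduct of the spaces $H_j$. Its elements are bounded sequences, modulo those whose norm tends to zero, and its inner product is the limit of the inner products. By (F1) and (F2), ordinary products, Wick products and the operators $\partial_u$ act termwise and are continuous in bounded degree.

Laws with bounded second moments form a compact set for $W$. Each element of $\mathbf H_0\oplus\dots\oplus\mathbf H_j$ therefore has a limit law, which depends continuously on the element. We keep the names $f,g$ for the elements defined by our counterexamples.

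For $j\ge1$, let $\mathbf R_j$ consist of the elements of $\mathbf H_j$ orthogonal to every $u\diamond h$ with $u\in\mathbf H_a$, $h\in\mathbf H_{j-a}$ and $0<a<j$. Call $j$ their *weight*. For $r\in\mathbf R_j$, choosing $u,h$ termwise as leading singular vectors shows that every flattening of $r$ with indices on both sides has operator norm tending to zero. Hence the terms $0<t<j$ in (F1) disappear. So do the mixed terms in the Leibniz expansion of $\partial_r(u\diamond v)$, which apply the same flattenings. We obtain

$$rv=r\diamond v+\partial_rv,\qquad\partial_r(u\diamond v)=(\partial_ru)\diamond v+u\diamond\partial_rv .$$

For $r'\in\mathbf R_l$ we also have $\partial_rr'=\langle r,r'\rangle$. This is immediate if $l\le j$, and follows from the definition of $\mathbf R_l$ if $l>j$.

Choose orthonormal bases of the $\mathbf R_j$, and denote their union by $(r_i)$. The Wick monomials, indexed by finite multi-indices $\gamma$, then satisfy

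$$r_i\,r^{\diamond\gamma}=r^{\diamond(\gamma+e_i)}+\gamma_i\,r^{\diamond(\gamma-e_i)}.$$

This is the recursion for the Hermite polynomials, so $r^{\diamond\gamma}=\prod_i\mathrm{He}_{\gamma_i}(r_i)$. These products have mean zero for $\gamma\ne0$. Thus all joint moments of the $r_i$ are those of independent standard normal variables. Since the normal law is determined by its moments, any finitely many $r_i$ have that joint limit law.

By induction on $j$ and the definition of $\mathbf R_j$, the monomials of total weight $j$ span a dense subspace of $\mathbf H_j$. We may therefore treat elements of the limit space as Hermite series in independent standard normal variables $r_i$. This identification preserves laws and both products, and $\partial_{r_i}$ becomes an ordinary partial derivative. Each element involves only countably many variables.

**Step 2: The list determines a set of variables.** Let $\mathbf S_a\subset\mathbf H_a$ be the closed span of the sequences whose terms are listed polynomials of degree $a$, or zero. We claim that

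$$w\in\mathbf S_{a+b},\quad r\in\mathbf R_b,\quad a\ge1\quad\Longrightarrow\quad\partial_rw\in\mathbf S_a.\tag{6}$$

By continuity it suffices to consider a sequence $w$ of listed polynomials. Termwise, $\partial_rw=F_{a,b}(w)r$ and $|F_{a,b}(w)|\le C$. In the singular value decomposition, keep those of the first $i$ terms whose singular values are at least $\delta$. They give an element of $\mathbf S_a$. The remainder has norm at most $\max\{\delta,C/\sqrt i\}\|r\|$. Taking the limit and then letting $i\to\infty$ proves (6).

Let $\mathbf K_a$ be the closure of the projection of $\mathbf S_a$ on $\mathbf R_a$. Choose the bases in Step 1 to extend bases of the $\mathbf K_a$. Write $\xi$ for the variables in the $\mathbf K_a$ and $\eta$ for all the others. Let $\mathbf A_j$ be the closed span of the ordinary products, of total degree at most $j$, of elements of the spaces $\mathbf S_a$. We show by induction on $j$ that

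$$\text{every element of }\mathbf S_j\text{ depends on }\xi\text{ alone},\qquad\text{and}\qquad\mathbf K_j\subset\mathbf A_j.\tag{7}$$

Write $w\in\mathbf S_j$ as $r+w'$, where $r\in\mathbf K_j$ and $w'$ is a series of Wick monomials with at least two factors each. Suppose a monomial of $w'$ with nonzero coefficient contains an $\eta$ variable. Differentiate $w$ with respect to one of its remaining factors. Differentiation does not merge distinct monomials, so the result still depends on $\eta$. By (6) it lies in $\mathbf S_a$ for some $a<j$, contradicting the induction hypothesis.

Thus $w'$ involves only $\xi$ variables of weight below $j$, and by induction it lies in $\mathbf A_j$. So does $r=w-w'$. This proves (7).

**Step 3: Comparison.** By (7), every Hermite monomial in $\xi$ of weight at most $2k$ lies in $\mathbf A_{2k}$. Since $\delta\to0$, the hypotheses give $\langle f-g,p\rangle=0$ and $\mathrm{Cov}(f^2-g^2,p)=0$ for every $p\in\mathbf A_{2k}$. The series $f-g$ and $f^2-g^2$ have weight at most $2k$. Therefore

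$$f_0=g_0,\qquad s_f^2-s_g^2=\mathbb E(f^2-g^2\mid\xi)=\|f\|^2-\|g\|^2.\tag{8}$$

Next let $u,h$ be polynomials in $(\xi,\eta)$ with zero conditional mean given $\xi$. Let $u_a,h_b$ be their components of weights $a,b\ge1$. Only pairs with $a+b\le k$ contribute to $\langle f,u\diamond h\rangle$.

Take such a pair, with $a\le b$ by symmetry. By (7), $u_a$ is orthogonal to $\mathbf S_a$. The space $U_a$ has a listed orthonormal basis of size at most $m$, so the termwise projection of $u_a$ on $U_a$ tends to zero. Because $U$ captures $f$, we get $|\langle f,u_a\diamond h_b\rangle|\le\lambda\|u_a\|\|h_b\|$. Summing over pairs gives (3) with $k\lambda$ in place of $\lambda$. The same holds for $g$.

Apply Lemma 6 to both. By (8) and the inequality $|s_f-s_g|\le|s_f^2-s_g^2|^{1/2}$,

$$W(f,g)\le2kC_1\lambda+\big|\|f\|^2-\|g\|^2\big|^{1/2}.$$

Each counterexample exceeds this bound by at least $\lambda$, and hence so does their limit. This is a contradiction. $\square$

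### B.4 Proof for Theorem 4

*Proof.* We may assume that $\varepsilon$ is below a constant depending on $k$. Otherwise the point mass at zero suffices, since $\|f\|\le1$. Split the sample into six batches of size $n'=\lfloor n/6\rfloor$.

Below, $o(1)$, $O(1)$ and "with high probability" refer to $d\to\infty$ with $k,\varepsilon,L$ fixed. They are uniform over distributions and over $n\ge d^{k/2}/\varepsilon^2$. Constants $C$ still depend only on $k$.

**Step 1: A Gaussian problem that covers both designs.** Let $\mathcal P$ be the polynomials of degree at most $k$ in at most $d$ standard Gaussian variables. Let $\Lambda:\mathcal P\to\mathcal F$ be a known linear map with

$$\|\Lambda p\|^2\le L\|p\|^2\quad(p\in\mathcal P),\qquad\|\Lambda p\|\le\|p\|\quad(p\in H_k).$$

Each observation defines $X\in\mathcal P$ by $\langle X,p\rangle=Y(\Lambda p)(T)$. Put $f_\Lambda=\mathbb EX$, so that $\|f_\Lambda\|^2\le L$. From four batches we will construct a polynomial $g$ with

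$$\mathbb E\,W(g,f_\Lambda)\le C\varepsilon+o(1).\tag{9}$$

For Gaussian causes, taking $\Lambda$ to be the identity then proves the first bound of the theorem.

Hölder's inequality and (F2) give $\|\langle X,p\rangle\|_3\le\|Y\|_4\|\Lambda p\|_{12}\le C\|\Lambda p\|$. Thus, once $d\ge L^2$,

$$\frac{\|\langle X,p\rangle\|_3^2}{n'}\le\begin{cases}CL\|p\|^2/n,&p\in\mathcal P,\\ C\varepsilon^2d^{-j/2}\|p\|^2,&p\in H_j,\ j\le k.\end{cases}\tag{10}$$

**Step 2: Learning the factors.** Fix $1\le a\le b$ with $a+b\le k$, and let $F=F_{a,b}(f_\Lambda)$. It has at most $d^a$ rows and $d^b$ columns, and $|F|=O(1)$. Let $\sigma^2=C\varepsilon^2d^{-(a+b)/2}$, with $C$ large enough that (10) gives

$$\|u^\top F_{a,b}(X)h\|_3^2\le n'\sigma^2$$

for all unit vectors $u,h$. Put $\alpha=\sigma d^{a/2}$ and $\rho=\sigma d^{b/2}$. Then $\alpha^2\le\alpha\rho=C\varepsilon^2$.

Let $\hat F=F+N$ be the mean of $F_{a,b}(X)$ over the first batch. Define

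$$Q=\hat F^\top(\hat F\hat F^\top+\rho^2I)^{-1/2},\qquad\Gamma=FQ .$$

The matrix $\Gamma$ is square, and $\|Q\|_{\mathrm{op}}\le1$. Take a $1/4$-net of the unit sphere of $H_a$ with at most $9^{d^a}$ points. For each pair $u,v$ in the net, estimate $u^\top\Gamma v$ by applying (F5) with $t=6d^a$ to the values $u^\top F_{a,b}(X)Qv$ in the second batch. The batch is large enough because $a\le k/2$ and $\varepsilon$ is small. With high probability all the errors are at most $C\alpha$.

Let $\hat\Gamma$ be a matrix that minimizes the largest discrepancy from these estimates. An operator norm is at most twice the maximum over the net, so $\|\hat\Gamma-\Gamma\|_{\mathrm{op}}\le C_1\alpha$ with high probability. We work on this event. Let $U_{a,b}$ be the span of the left singular vectors of $\hat\Gamma$ with singular value above $2C_1\alpha$.

*Its dimension is bounded in probability.* By Weyl's inequality,

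$$\dim U_{a,b}\le\frac{|\Gamma|^2}{C_1^2\alpha^2}\le\frac{|F\hat F^\top|^2}{C_1^2\alpha^2\rho^2},\qquad\mathbb E|F\hat F^\top|^2\le|F|^4+\alpha^2|F|^2=O(1).$$

*It captures the large factors.* Let $P$ project on the left singular vectors of $F$ with singular value at least $\varepsilon$. Its rank is $O(1)$, so

$$\mathbb E|PNF^\top|^2\le\sigma^2|F|^2\,\mathrm{rank}P=o(1).\tag{11}$$

For a fixed unit vector $v$, write $N^\top v$ as the mean of $n'$ independent centered vectors $S_i$, and expand its squared norm. The variables $|S_i|^2/(n'\rho^2)$ have mean at most $1$ and $L^{3/2}$ norm at most $4$. By the weak law of large numbers, the diagonal terms total at most $2\rho^2$ with high probability. The off-diagonal sum has mean zero and variance at most $2\sigma^4d^b=o(\rho^4)$. So $|N^\top v|\le2\rho$ with high probability. A $1/2$-net of bounded size in the range of $P$ then gives, with high probability,

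$$\|N^\top P\|_{\mathrm{op}}\le4\rho.\tag{12}$$

Now let $u$ be any unit vector orthogonal to $U_{a,b}$, so that $|\Gamma^\top u|\le3C_1\alpha$. Put $v=Pu$ and $x=|F^\top v|$. Since $v^\top FF^\top u=x^2$,

$$x^2-|PNF^\top|\le v^\top\hat FF^\top u=\big((\hat F\hat F^\top+\rho^2I)^{1/2}v\big)^\top\Gamma^\top u\le(x+5\rho)\,3C_1\alpha ,$$

where the last step uses (12). By (11) and $\alpha^2\le\alpha\rho=C\varepsilon^2$, with high probability this forces $x\le C\varepsilon$ for all such $u$. Hence $|F^\top u|\le x+\varepsilon\le C_2\varepsilon$.

Set $U_a=\sum_bU_{a,b}$. These spaces have dimensions bounded in probability, and with high probability they capture $f_\Lambda$ at level $C_2\varepsilon$.

**Step 3: Matching two moments.** Let $\delta=1/\log d$. When the dimensions of the $U_a$ are at most a fixed $m$, the size of $\Pi_\delta(U)$ is at most a power of $\log d$. By (F2), each of its members has $\|p\|_4\le C$.

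Let $\hat f_3=f_\Lambda+N_3$ and $\hat f_4=f_\Lambda+N_4$ be the means of $X$ in the third and fourth batches. With $\bar p=p-\mathbb Ep$, estimate $\langle f_\Lambda,p\rangle$, $\mathrm{Cov}(f_\Lambda^2,p)$ and $\|f_\Lambda\|^2$ by

$$\langle\hat f_3,p\rangle,\qquad\langle\hat f_3\hat f_4,\bar p\rangle,\qquad\langle\hat f_3,\hat f_4\rangle .$$

Condition on $U$. By (10), every error term that is linear in $N_3$ or $N_4$ alone has variance $O(1/n)$.

To bound $\langle N_3N_4,\bar p\rangle$, consider the bilinear form $(u,h)\mapsto\langle uh,\bar p\rangle$ on $\mathcal P$. By (F1) it is a bounded sum of forms, each of which contracts $t$ indices of $u$ with $h$ and pairs the remaining indices with a coefficient tensor of $\bar p$. Such a form has squared Euclidean norm at most $Cd^t\|\bar p\|^2$. Since $\bar p$ has no constant component, $t\le k-1$. Independence of the batches and (10) now give

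$$\mathbb E\langle N_3N_4,\bar p\rangle^2=O(d^{k-1}/n^2)=O(1/d).$$

By Chebyshev's inequality and a union bound, with high probability the first two estimates are within $\delta$ of their targets for all $p\in\Pi_\delta(U)$.

Let $\zeta$ be the error of the third estimate. By (10), the contribution of $H_j$ to $\langle N_3,N_4\rangle$ has standard deviation at most $C\varepsilon^2d^{-j/2}\sqrt{\dim H_j}\le C\varepsilon^2$. Hence $\mathbb E|\zeta|\le C\varepsilon^2+o(1)$.

Call $g\in\mathcal P$ feasible if $\|g\|^2\le L$, if $U$ captures $g$ at level $C_2\varepsilon$, and if $\langle g,p\rangle$ and $\mathrm{Cov}(g^2,p)$ are within $\delta$ of the estimates for all $p\in\Pi_\delta(U)$. The feasible set is compact. Choose from it, measurably, a $g$ whose squared norm is closest to $\langle\hat f_3,\hat f_4\rangle$. If it is empty, take $g=0$.

With high probability $f_\Lambda$ is feasible, and then $\big|\|g\|^2-\|f_\Lambda\|^2\big|\le2|\zeta|$. If also the dimensions of the $U_a$ are at most $m$, Proposition 3 gives

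$$W(g,f_\Lambda)\le C\varepsilon+\sqrt{2|\zeta|}$$

for large $d$. In all other cases the distance is at most $2\sqrt L$. Letting $d\to\infty$ and then $m\to\infty$ proves (9).

**Step 4: Binary causes.** Write $f=\sum_{|S|\le k}f_ST^S$, where $T^S=\prod_{i\in S}T_i$ and $i$ now indexes causes. The influence of cause $i$ is $\mathrm{Inf}_i=\sum_{S\ni i}f_S^2$, and $\sum_i\mathrm{Inf}_i\le k$.

Let $\hat f_S$ and $\hat f'_S$ be the means of $YT^S$ in the last two batches. By (F2), each of these two coefficient vectors has covariance at most $CI/n$. Thus $\widehat{\mathrm{Inf}}_i=\sum_{S\ni i}\hat f_S\hat f'_S$ is unbiased, with variance at most

$$C\,\mathrm{Inf}_i/n+Cd^{k-1}/n^2 .$$

In particular, $\sum_i\mathbb E\,\widehat{\mathrm{Inf}}_i^2\le C_3$.

Put $\tau=\varepsilon^6$, and let $J$ contain the $\lceil4C_3/(\tau^2\varepsilon)\rceil$ causes with the largest estimates. By Markov's inequality, with probability at least $1-\varepsilon$ it contains every cause whose estimate is at least $\tau/2$. At most $k/\tau$ causes have influence at least $\tau$, and with high probability all their estimates exceed $\tau/2$. So with probability at least $1-\varepsilon-o(1)$, every cause outside $J$ has influence below $\tau$.

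Let $\tilde f$ be the multilinear polynomial $f$ evaluated with independent standard Gaussians in place of the causes outside $J$. Following Mossel et al. [2010], replace these causes one at a time. The first two moments match at each replacement. On the event above, Taylor's theorem and (F2) therefore give, for smooth $\psi$,

$$|\mathbb E\psi(f)-\mathbb E\psi(\tilde f)|\le C\|\psi'''\|_\infty\sum_{i\notin J}\mathrm{Inf}_i^{3/2}\le C\|\psi'''\|_\infty\,\varepsilon^3 .$$

Smoothing a 1-Lipschitz function at scale $\varepsilon$ changes it by at most $C\varepsilon$ and gives it a third derivative of at most $C\varepsilon^{-2}$. Thus $W(f,\tilde f)\le C\varepsilon$ on that event. Always $W(f,\tilde f)\le2$, so $\mathbb E\,W(f,\tilde f)\le C\varepsilon+o(1)$.

Condition on $J$. For $z\in\{-1,1\}^J$ and a polynomial $p$ in the Gaussian variables $x_{J^c}$, define

$$\Lambda_zp=\sum_{S\subset J^c,\ |S|\le k}\ \sum_{R\subset J,\ |R|\le k-|S|}\langle p,x^S\rangle\,z^R\,T^{S\cup R}.$$

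This map satisfies the conditions of Step 1 with $L=2^{|J|}$, which depends only on $k$ and $\varepsilon$. Indeed, the monomials $x^S$ are orthonormal, and for $p\in H_k$ only $R=\emptyset$ contributes. Moreover $f_{\Lambda_z}(x)=f(z,x)$, so the law of $\tilde f$ is the uniform mixture of the laws of the $f_{\Lambda_z}$.

Construct $g_z$ by Steps 2 and 3 for each $z$, and let $\hat\nu$ be the uniform mixture of their laws. Convexity of $W$ and (9) give $\mathbb E\,W(\hat\nu,\tilde f)\le C\varepsilon+o(1)$. The first bound of the theorem follows for large $d$. The second follows from (1) and $W(\mu,f)\le\|\mu-f\|_1$. $\square$

### B.5 Proof for Theorem 5

*Proof.* Put $\varepsilon=D^{1/4}/\sqrt n$. Write $Y_iK(T_i,\cdot)=f+N_i$. The $N_i$ are independent centered elements of $\mathcal F$. Their covariance is at most $CI$, because $\mathbb EY^2p^2\le\|p\|_4^2$.

Only frequencies $\omega\le1/\beta$ matter. For these, $s=\omega^2/n\le1/(C_0^2\sqrt D)$. Let $a=1+\mathrm i\omega f/n$ and $b=e^{sf^2/2}$. Then $|a|^j\le b$ for $j\le n$, and $\|b\|_4\le2$ if $C_0$ is large. Expand $\hat\varphi=\sum_{j=0}^n\varphi_j$, where

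$$\varphi_j=\Big(\frac{\mathrm i\omega}n\Big)^j\sum_{|I|=j}\mathbb E_T\Big[a^{n-j}\prod_{i\in I}N_i\Big].$$

*Terms with $j\ge2$.* Distinct sets $I$ give uncorrelated terms, so

$$\mathbb E|\varphi_j|^2\le\frac{(Cs)^j}{j!}\big|\mathbb E_T[a^{n-j}\Phi^{\otimes j}]\big|^2\le\frac{(Cs)^j}{j!}\,\mathbb E\big[b(T)b(T')|K(T,T')|^j\big].$$

Assumption 3 gives $\mathbb EK^{2j}\le2(2j)!(B\sqrt D)^{2j}$. By the Cauchy–Schwarz inequality and $(2j)!\le4^j(j!)^2$, we get $\mathbb E|\varphi_j|^2\le C(Cs\sqrt D)^j$. These constants do not depend on $C_0$. For large $C_0$ the series is geometric, and $\sum_{j\ge2}\mathbb E|\varphi_j|\le Cs\sqrt D$.

*Terms with $j\le1$.* Telescoping gives

$$|a^n-e^{\mathrm i\omega f}|\le sf^2b/2,\qquad|a^{n-1}-e^{\mathrm i\omega f}|\le(sf^2/2+\omega|f|/n)\,b .$$

Let $\bar N$ be the mean of the $N_i$. For a fixed function $g$ we have $\mathbb E|\mathbb E_T[g\bar N]|\le C\|g\|/\sqrt n$. Using $\|f\|_8\le B$ and $\omega\le\sqrt n$, and collecting all terms, we find

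$$\hat\varphi(\omega)=\mathbb E_Te^{\mathrm i\omega f}+\mathrm i\omega\,\mathbb E_T[e^{\mathrm i\omega f}\bar N]+R(\omega),\qquad\mathbb E|R(\omega)|\le C\omega^2\varepsilon^2.\tag{13}$$

Insert (13) into $\hat A(y)$. The remainder contributes at most $C\varepsilon^2/\beta\le C\varepsilon$ to the expected supremum over $y$. Since $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$, the first term gives $\mathbb E|f+\beta Z-y|$. This is within $\beta\,\mathbb E|Z|\le C\varepsilon$ of $A(y)=\mathbb E_T|f-y|$.

By Fourier inversion, the second term contributes $\mathbb E_{T,Z}[\bar N\,\mathrm{sign}(f+\beta Z-y)]$. Its absolute value is at most $\sup_y|\langle\bar N,g_y\rangle|$, where $g_y=2\cdot\mathbb 1\{f>y\}-1$.

Let $m=\lceil\sqrt D\rceil$. Let $\mathcal E$ be the span of $1$ and of the indicators $\mathbb 1\{f>y\}$ and $\mathbb 1\{f\ge y\}$, as $y$ runs over the quantiles of $f$ at levels $1/m,\dots,(m-1)/m$. Then $\dim\mathcal E\le2m$, and each $g_y$ is within $2/\sqrt m$ in $L^2$ of a unit vector of $\mathcal E$. Hence

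$$\mathbb E\sup_y|\langle\bar N,g_y\rangle|\le\mathbb E\|P_{\mathcal E}\bar N\|+\frac2{\sqrt m}\mathbb E\|\bar N\|\le C\sqrt{\frac mn}+C\sqrt{\frac D{mn}}\le C\varepsilon .$$

This proves the first bound.

For the second, the integral of $f$ over its top $q$ fraction is $\min_y\{qy+\mathbb E(f-y)_+\}$. Apply this to $f$ and $-f$, and use $x_+=(|x|+x)/2$. The result is

$$2q\,\mathrm{MCSE}_q(f)=\min_y\{A(y)-(1-2q)y\}+\min_y\{A(y)+(1-2q)y\}.$$

Thus $q|\widehat{\mathrm{MCSE}}_q-\mathrm{MCSE}_q(f)|\le\sup_y|\hat A(y)-A(y)|$, and (1) completes the proof. $\square$

*The examples of Assumption 3.* Suppose the features are sub-Gaussian, meaning that $\|p\|_r\le B_0\sqrt r\,\|p\|$ on $\mathcal F$ for all $r\ge2$. The first two conditions follow at once. Conditioning on $T'$ gives

$$\|K(T,T')\|_r\le B_0\sqrt r\,\big\||\Phi|\big\|_r\le B_0^2\,r\sqrt D ,$$

which implies the third, with $B$ depending only on $B_0$. This includes binary causes with $k=1$.

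For binary causes with $k=2$, (F2) gives $\|p\|_r\le r\|p\|$, and $p^2\le\sqrt D\,|p|$ pointwise when $\|p\|\le1$. These imply the first two conditions. Finally $K=1+S+(S^2-d)/2$, where $S=T\cdot T'$ is a sum of $d$ independent signs. Hence $\|K\|_r\le Crd\le C'r\sqrt D$, which implies the third.
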